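\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\Sep}{\mathcal{C}_{sep}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{One Separator per Pair: A Short Proof that\\ Separation Distances Detect Markov Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separation distance compares two causal graphs by testing a single separating set for each non-adjacent pair of nodes. Wahl and Runge proved that the symmetrized distance of two maximal ancestral graphs (MAGs) vanishes exactly when the graphs are Markov equivalent, however the sets are chosen. Their proof rests on the Spirtes--Richardson characterization of Markov equivalence by discriminating paths. We give a proof of about one page that starts from the definition of $m$-separation and needs no characterization of Markov equivalence. It takes a shortest walk on which the two graphs disagree and changes the conditioning set one node at a time. The same argument shows that the unsymmetrized distance vanishes exactly when every separation of the second graph holds in the first.
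\end{abstract}

\section{INTRODUCTION}\label{sec.intro}

Conditional independence tests can determine a causal graph only up to \emph{Markov equivalence}, that is, up to its list of separation statements. It is therefore natural to judge an estimated graph by that list. Since the list can be exponentially long, \citet{wahl2024} proposed \emph{separation distances}. These select one separating set for each non-adjacent pair in a graph $\cH$ and count how many of the selected sets fail in a second graph $\cG$. Their main theorem says that no difference between the lists goes unnoticed: if all selected sets pass the test in both directions, then the two MAGs are Markov equivalent.

The difficulty is to get from one separator per pair to all separators. \citet{wahl2024} check that the graphs agree in their skeletons, their unshielded colliders and their colliders on discriminating paths, and then invoke the theorem of \citet{spirtes1997} that this agreement implies Markov equivalence. The check is easy, and nearly all of the work lies in the cited theorem.

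\paragraph{Contributions}
We get from one separator to all of them directly.
\begin{itemize}
\item \textbf{A self-contained proof.} We prove all parts of the theorem of Wahl and Runge (Theorem \ref{thm.main}), for all MAGs and all separation strategies. Two short lemmas and one induction replace the Spirtes--Richardson theorem. No outside result is used.
\item \textbf{A one-sided version.} The induction shows that the selected separators of $\cH$ hold in $\cG$ if and only if all separators of $\cH$ do (Theorem \ref{thm.inclusion} and Corollary \ref{cor.onesided}). The skeletons may differ, and the only structural property used is that $\cH$ has no directed cycle.
\end{itemize}

\section{NOTATION}\label{sec.notation}

We follow the conventions of \citet{wahl2024}. All graphs have the same set $\cV$ of $N\geq 2$ nodes. A \emph{mixed graph} has edges $\to$ and $\leftrightarrow$ between distinct nodes, and it is \emph{acyclic} if it has no directed cycle. If a directed path with at least one edge leads from $U$ to $W$, then $U$ is an \emph{ancestor} of $W$ and $W$ is a \emph{descendant} of $U$. A \emph{walk} is a sequence of consecutive edges. It may repeat edges and nodes, including its endpoints, and it is a \emph{path} if it repeats no node. An interior occurrence of a node on a walk is a \emph{collider} if both neighboring edges have an arrowhead there, and a \emph{non-collider} otherwise. The symbol $\sd$ denotes symmetric difference.

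Let $X\neq Y$ and $\cS\subset\cV\setminus\{X,Y\}$. A path from $X$ to $Y$ is \emph{$m$-connecting} given $\cS$ if its non-colliders lie outside $\cS$ and each of its colliders lies in $\cS$ or has a descendant in $\cS$. If $\cG$ has no such path, then $\cS$ \emph{separates} $X$ and $Y$ in $\cG$. We write $\Sep(\cG)$ for the set of these triples $(X,Y,\cS)$, and call $\cG$ and $\cH$ \emph{Markov equivalent} if $\Sep(\cG)=\Sep(\cH)$.

A walk from $X$ to $Y$ is \emph{$\cS$-open} if all its colliders lie in $\cS$ and all its non-colliders lie outside $\cS$. The following reformulation of separation is standard, see e.g.\ \citep{shachter1998,koster2002}. We use it throughout without comment and include a proof in Appendix \ref{app.walks}.

\begin{lemma}\label{lem.walks}
In a mixed graph, $\cS$ separates $X$ and $Y$ if and only if there is no $\cS$-open walk from $X$ to $Y$.
\end{lemma}

A \emph{MAG} is an acyclic mixed graph in which no bidirected edge joins a node to one of its ancestors and every non-adjacent pair has a separator. Its undirected skeleton is $\mathrm{sk}(\cG)$. Consider a path
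\begin{equation}\label{eq.path}
\pi=(X,W_1,\dots,W_s,V,Y),\qquad \text{each $W_i$ a collider on $\pi$ with $W_i\to Y$,}
\end{equation}
whose endpoints are non-adjacent. For $s\geq 1$ this is a \emph{discriminating path} for $V$. For $s=0$ it is an \emph{unshielded triple}, and an \emph{unshielded collider} if $V$ is a collider on it.

A \emph{universal separation strategy} $\fS$ for MAGs selects, for each MAG $\cH$ and each pair $(X,Y)$ that is non-adjacent in $\cH$, a set $\fS_{\cH}(X,Y)$ separating $X$ and $Y$ in $\cH$. The \emph{separation distance} is
\[
d^{\fS}(\cG,\cH)=\frac{\#\{(X,Y)\text{ non-adjacent in }\cH : (X,Y,\fS_{\cH}(X,Y))\notin\Sep(\cG)\}}{N(N-1)},
\]
and its symmetrization is $d^{\fS}_{\mathrm{sym}}(\cG,\cH)=\frac12\big(d^{\fS}(\cG,\cH)+d^{\fS}(\cH,\cG)\big)$.

\section{EXISTING ARGUMENTS}\label{sec.existing}

\paragraph{Graphical Criteria for Markov Equivalence}
By \citet{spirtes1997}, MAGs are Markov equivalent precisely when their skeletons and unshielded colliders coincide and each path that is discriminating for a node in both graphs gives that node the same collider status in both. The hard direction is sufficiency. One fixes a conditioning set and has to carry an $m$-connecting path from one graph to the other. This requires a study of the chords of a shortest such path, the construction of discriminating subpaths for its shielded triples, and an ordering of those subpaths. Detailed arguments of this kind are given by \citet[Section 3]{ali2009} and \citet{yao2025}. None of these steps occurs in our proof.

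\paragraph{Pairwise Markov Properties}
The results closest to our one-sided theorem concern particular separators. \citet[Lemma 5.2]{kocka2001} show that all separations of a directed acyclic graph $\cH$ hold in another such graph $\cG$ once each non-adjacent pair of $\cH$ is separated in $\cG$ by its parents in $\cH$. \citet[Theorem 3]{sadeghi2014} prove the equivalence of pairwise and global Markov properties for compositional graphoids, which gives the corresponding statement for MAGs with ancestors in place of parents. Both results prescribe the separators, whereas a separation strategy may choose them freely.

\section{SEPARATION DISTANCE ZERO}\label{sec.results}

Our aim is the following result, which is Theorem 4.7 of \citet{wahl2024}. The proofs for this section are in Appendix \ref{app.proofs}.

\begin{theorem}[Wahl and Runge]\label{thm.main}
Fix MAGs $\cG,\cH$ and a universal separation strategy $\fS$. Whenever $d^{\fS}(\cG,\cH)=0$, the following hold:
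\begin{enumerate}
\item[(i)] $\mathrm{sk}(\cG)\subset\mathrm{sk}(\cH)$;
\item[(ii)] an unshielded collider of $\cH$ whose two adjacencies are present in $\cG$ is an unshielded collider of $\cG$;
\item[(iii)] on a path that is discriminating for $V$ in both graphs, $V$ is a collider in $\cG$ if it is one in $\cH$.
\end{enumerate}
Moreover, $d^{\fS}_{\mathrm{sym}}(\cG,\cH)$ vanishes exactly when $\cG$ and $\cH$ are Markov equivalent.
\end{theorem}

\paragraph{Changing One Node}
Adding a node to the conditioning set, or removing it, can close an open walk only if that node is connected to both endpoints by shorter walks.

\begin{lemma}\label{lem.cut}
Let $\pi$ be a walk from $X$ to $Y$ in a mixed graph, and let $W\notin\{X,Y\}$. If $\pi$ is open for exactly one of $\cS$ and $\cS\sd\{W\}$, then there are $(\cS\setminus\{W\})$-open walks from $X$ to $W$ and from $W$ to $Y$, both shorter than $\pi$.
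\end{lemma}

In an acyclic graph, any separator can be moved towards the set of ancestors by changing a node that is \emph{not} connected to both endpoints.

\begin{lemma}\label{lem.step}
Let $\cS$ separate $X$ and $Y$ in an acyclic mixed graph $\cH$. Let $\cA$ be the set of nodes outside $\{X,Y\}$ that are ancestors of $X$ or $Y$ in $\cH$. If $\cS\neq\cA$, there is a node $W\in\cS\sd\cA$ such that $\cS\setminus\{W\}$ separates $W$ from $X$ or from $Y$ in $\cH$.
\end{lemma}

\paragraph{From One Separator to All}
Together, the lemmas show that a shortest walk of $\cG$ that violates a separation of $\cH$ is open for \emph{every} $\cH$-separator of its endpoints. This yields the next theorem.

\begin{theorem}\label{thm.inclusion}
Let $\cG$ and $\cH$ be mixed graphs, with $\cH$ acyclic. Suppose that for every pair of nodes that has a separator in $\cH$, some set separates the pair in both graphs. Then $\Sep(\cH)\subset\Sep(\cG)$.
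\end{theorem}

\begin{corollary}\label{cor.onesided}
For MAGs $\cG,\cH$ and any universal separation strategy $\fS$,
\[
d^{\fS}(\cG,\cH)=0\quad\Longleftrightarrow\quad\Sep(\cH)\subset\Sep(\cG).
\]
\end{corollary}

\paragraph{Example 1}
Unlike Corollary \ref{cor.onesided}, conditions (i)--(iii) do not characterize distance zero. They hold for $\cG\colon X\to V\leftarrow Y$ and $\cH\colon X\to V\to Y$. However, the only separator of $X$ and $Y$ in $\cH$ is $\{V\}$, and it fails in $\cG$.

\paragraph{Example 2}
Theorem \ref{thm.inclusion} needs acyclicity. Let $\cH$ have the edges $X\to U$, $U\to V$, $V\to U$ and $Y\to V$. Its only separable pair is $X,Y$, with separators $\emptyset$ and $\{U,V\}$. In the graph $\cG$ with edges $X\to U\leftarrow Y$, the first set separates this pair and the second does not.

\begin{remark}
The proof of Theorem \ref{thm.inclusion} also recovers the known fact that $\cA$ separates $X$ and $Y$ whenever some set does \citep{richardson2002}. Ancestor separation is thus a valid strategy for MAGs, contrary to a side remark of \citet{wahl2024}. The example at the end of their Appendix B does rule out parent separation, but it omits the node $V$, with $V\to W\to X$, from the ancestors.
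\end{remark}

\section{CONCLUSION}\label{sec.conclusion}

The theorem of Wahl and Runge follows from the definition of separation by a shortest-walk argument, in which the walk stays in one graph and only the conditioning set moves. The argument also identifies when the one-sided distance is zero: this happens exactly when $\cH$ asserts no separation that is false in $\cG$. The choice of strategy can therefore affect the size of a separation distance, but never whether it vanishes.

\begin{thebibliography}{}

\bibitem[Ali et~al., 2009]{ali2009}
Ali, R.~A., Richardson, T.~S., and Spirtes, P. (2009).
\newblock Markov equivalence for ancestral graphs.
\newblock {\em The Annals of Statistics}, 37(5B):2808--2837.

\bibitem[Hu and Evans, 2020]{hu2020}
Hu, Z. and Evans, R. (2020).
\newblock Faster algorithms for Markov equivalence.
\newblock In {\em Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence}, PMLR 124.

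\bibitem[Ko\v{c}ka et~al., 2001]{kocka2001}
Ko\v{c}ka, T., Bouckaert, R.~R., and Studen\'y, M. (2001).
\newblock On characterizing inclusion of Bayesian networks.
\newblock In {\em Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence}. arXiv:1301.2282.

\bibitem[Koster, 2002]{koster2002}
Koster, J. T.~A. (2002).
\newblock Marginalizing and conditioning in graphical models.
\newblock {\em Bernoulli}, 8(6):817--840.

\bibitem[Lauritzen and Sadeghi, 2018]{lauritzen2018}
Lauritzen, S. and Sadeghi, K. (2018).
\newblock Unifying Markov properties for graphical models.
\newblock {\em The Annals of Statistics}, 46(5):2251--2278.

\bibitem[Meek and Sadeghi, 2026]{meek2026}
Meek, C. and Sadeghi, K. (2026).
\newblock Characterizing and identifying separable graphical models.
\newblock arXiv:2607.01057.

\bibitem[Pearl, 1988]{pearl1988}
Pearl, J. (1988).
\newblock {\em Probabilistic Reasoning in Intelligent Systems}.
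\newblock Morgan Kaufmann.

\bibitem[Richardson and Spirtes, 2002]{richardson2002}
Richardson, T. and Spirtes, P. (2002).
\newblock Ancestral graph Markov models.
\newblock {\em The Annals of Statistics}, 30(4):962--1030.

\bibitem[Sadeghi and Lauritzen, 2014]{sadeghi2014}
Sadeghi, K. and Lauritzen, S. (2014).
\newblock Markov properties for mixed graphs.
\newblock {\em Bernoulli}, 20(2):676--696.

\bibitem[Shachter, 1998]{shachter1998}
Shachter, R.~D. (1998).
\newblock Bayes-ball: The rational pastime.
\newblock In {\em Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence}, pages 480--487.

\bibitem[Spirtes and Richardson, 1997]{spirtes1997}
Spirtes, P. and Richardson, T. (1997).
\newblock A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias.
\newblock In {\em Proceedings of the 6th International Workshop on Artificial Intelligence and Statistics}.

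\bibitem[Wahl and Runge, 2024]{wahl2024}
Wahl, J. and Runge, J. (2024).
\newblock Separation-based distance measures for causal graphs.
\newblock arXiv:2402.04952.

\bibitem[Wien\"obst et~al., 2022]{wienoebst2022}
Wien\"obst, M., Bannach, M., and Li\'skiewicz, M. (2022).
\newblock A new constructive criterion for Markov equivalence of MAGs.
\newblock In {\em Proceedings of the 38th Conference on Uncertainty in Artificial Intelligence}, PMLR 180, pages 2107--2116.

\bibitem[Yao and Mooij, 2025]{yao2025}
Yao, B. and Mooij, J.~M. (2025).
\newblock $\sigma$-Maximal ancestral graphs.
\newblock arXiv:2507.00093.

\bibitem[Zhao et~al., 2005]{zhao2005}
Zhao, H., Zheng, Z., and Liu, B. (2005).
\newblock On the Markov equivalence of maximal ancestral graphs.
\newblock {\em Science in China Series A}, 48(4):548--562.

\end{thebibliography}

\appendix
\begin{center}
\Large\textbf{Supplementary Materials}
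\end{center}

\section{RELATED WORK}\label{app.related}

Markov equivalence of MAGs has also been characterized by minimal collider paths \citep{zhao2005}, by colliders with order \citep{ali2009} and by parametrizing sets \citep{hu2020}. The last of these is deduced from the Spirtes--Richardson theorem. \citet{wienoebst2022} give a criterion that can be tested in cubic time. \citet{meek2026} treat the larger class of separable graphs by means of minimal inducing walks and induced arrowheads. Our proof passes through none of these criteria.

Several of its ingredients are familiar. Lemma \ref{lem.step} combines two known ideas in one step. The first is that separators can be reduced to ancestors and enlarged by ancestors \citep{richardson2002,lauritzen2018}. The second is weak transitivity \citep{pearl1988}: if $\cS$ and $\cS\cup\{W\}$ both separate $X$ and $Y$, where $W\notin\cS$, then $\cS$ separates $W$ from $X$ or from $Y$. The argument for parts (i)--(iii) of Theorem \ref{thm.main} is the usual one, as in \citet[Sections 3.3 and 3.4]{ali2009} and \citet{wahl2024}. To our knowledge, the new parts are Theorem \ref{thm.inclusion} for arbitrary separators and its proof by a shortest violating walk.

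\section{PROOFS}\label{app.proofs}

\begin{proof}[Proof of Lemma \ref{lem.cut}]
The two sets differ only in $W$, so $\pi$ visits $W$. Take the part of $\pi$ from $X$ to the first visit, and the part from the last visit to $Y$. Both are shorter than $\pi$. Neither has $W$ in its interior, so both are $(\cS\setminus\{W\})$-open.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.step}]
By acyclicity, some $W\in\cS\sd\cA$ has no descendant in $\cS\sd\cA$. Suppose that $\cH$ has $(\cS\setminus\{W\})$-open walks $\alpha$ from $X$ to $W$ and $\beta$ from $W$ to $Y$. After truncating them, we may assume that each visits $W$ only once. We construct an $\cS$-open walk from $X$ to $Y$, which is a contradiction.

\textbf{Case 1}: $W\in\cA\setminus\cS$. Then $W$ has a child $C\in\cA\cup\{X,Y\}$, and the choice of $W$ gives $C\in\cS\cup\{X,Y\}$. According to whether $C=X$, $C=Y$ or $C\in\cS$, take the walk
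\[
X\leftarrow W\overset{\beta}{\cdots}Y,\qquad
X\overset{\alpha}{\cdots}W\to Y,\qquad\text{or}\qquad
X\overset{\alpha}{\cdots}W\to C\leftarrow W\overset{\beta}{\cdots}Y.
\]
It is $\cS$-open, because $W\notin\cS$ occurs only as a non-collider and the new collider $C$ of the third walk lies in $\cS$.

\textbf{Case 2}: $W\in\cS\setminus\cA$. Then no descendant of $W$ lies in $\cA\cup\{X,Y\}$, and by the choice of $W$ none lies in $\cS$. If $\beta$ began with an edge $W\to{}$, its longest directed initial segment would end at $Y$ or at a collider of $\beta$. This would be a descendant of $W$ in $\cS\cup\{Y\}$. So $\beta$ has an arrowhead at $W$, and by symmetry so does $\alpha$. The only occurrence of $W\in\cS$ on the concatenation $\alpha\beta$ is therefore a collider, and $\alpha\beta$ is $\cS$-open.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.inclusion}]
Call a walk of $\cG$ \emph{violating} if it is open for some set that separates its endpoints in $\cH$. We must show that there is no violating walk. Suppose otherwise, and let $\pi$ be a shortest one, over all endpoints and all sets. Let $X,Y$ be its endpoints, and define $\cA$ as in Lemma \ref{lem.step}. We claim that for every separator $\cS$ of $X$ and $Y$ in $\cH$,
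\begin{equation}\label{eq.claim}
\pi\text{ is $\cS$-open}\quad\Longleftrightarrow\quad\pi\text{ is $\cA$-open}.
\end{equation}

We use induction on $|\cS\sd\cA|$, the case $\cS=\cA$ being trivial. If $\cS\neq\cA$, take $W$ from Lemma \ref{lem.step} and put $\cS'=\cS\sd\{W\}$. In $\cH$, the set $\cS\setminus\{W\}$ separates $W$ from some $U\in\{X,Y\}$. We apply Lemma \ref{lem.cut} once in each graph.
\begin{itemize}
\item The set $\cS'$ separates $X$ and $Y$ in $\cH$. Indeed, an $\cS'$-open walk between them in $\cH$ could not be $\cS$-open, so it would yield an $(\cS\setminus\{W\})$-open walk between $U$ and $W$ in $\cH$.
\item The walk $\pi$ is $\cS$-open if and only if it is $\cS'$-open. Otherwise it would yield an $(\cS\setminus\{W\})$-open walk between $U$ and $W$ in $\cG$ that is shorter than $\pi$, and this walk would be violating.
\end{itemize}
Since $|\cS'\sd\cA|=|\cS\sd\cA|-1$, the induction hypothesis for $\cS'$ gives \eqref{eq.claim} for $\cS$.

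Now $\pi$ is open for one separator of $X$ and $Y$ in $\cH$, so by \eqref{eq.claim} it is open for all of them. But one of them also separates $X$ and $Y$ in $\cG$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.onesided}]
A single edge is open for every set, so a pair with a separator in $\cH$ is non-adjacent in $\cH$. If $d^{\fS}(\cG,\cH)=0$, then $\fS_{\cH}(X,Y)$ separates each such pair $(X,Y)$ in both graphs, and Theorem \ref{thm.inclusion} applies. The converse holds by the definition of $d^{\fS}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
The symmetrized distance vanishes if and only if $d^{\fS}(\cG,\cH)=d^{\fS}(\cH,\cG)=0$. By Corollary \ref{cor.onesided}, this is equivalent to $\Sep(\cG)=\Sep(\cH)$.

Now assume only $d^{\fS}(\cG,\cH)=0$. A pair that is non-adjacent in $\cH$ has a separator in $\cG$ and is thus non-adjacent in $\cG$. This proves (i), and it shows that the triple in (ii) is unshielded in both graphs. In (ii) and (iii) we are therefore given a path $\pi$ that has the form \eqref{eq.path} in both graphs, with $s=0$ and $s\geq1$ respectively. The set $\cS=\fS_{\cH}(X,Y)$ separates its endpoints in both. Every $W_i$ lies in $\cS$, since for the first $W_i\notin\cS$ the path $(X,W_1,\dots,W_i)$ followed by $W_i\to Y$ would be $\cS$-open. So $\pi$ can fail to be $\cS$-open only at $V$. Hence, in either graph, $V$ is a collider on $\pi$ if and only if $V\notin\cS$. This proves (ii) and (iii).
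\end{proof}

\section{SEPARATION IN TERMS OF WALKS}\label{app.walks}

\begin{proof}[Proof of Lemma \ref{lem.walks}]
Given an $m$-connecting path, insert at each collider $C\notin\cS$ a shortest directed path from $C$ to $\cS$, traversed forth and back. The result is an $\cS$-open walk.

Conversely, suppose there is an $\cS$-open walk from $X$ to $Y$. Let $\cS^*$ consist of $\cS$ and its ancestors. Among the walks from $X$ to $Y$ with all non-colliders outside $\cS$ and all colliders in $\cS^*$, choose a shortest one. It suffices to show that it is a path. It visits $X$ and $Y$ only once, as it could otherwise be truncated. If a node $U$ occurs at interior positions $i<j$, delete the part between them. Only the merged occurrence of $U$ needs checking. If it is a non-collider, then $U$ was a non-collider at $i$ or at $j$, so $U\notin\cS$. If it is a collider, then the edges before position $i$ and after position $j$ both have an arrowhead at $U$. Follow the original walk from position $i$ for as long as its edges are directed forwards. We stop at a collider, at position $j$ at the latest, so $U\in\cS^*$. In both cases the shorter walk has the required properties, a contradiction.
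\end{proof}

\end{document}
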